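\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\Topt}{T_{opt}}
\newcommand{\Lopt}{L_{opt}}
\newcommand{\pmax}{p_{max}}

\title{Makespan Minimization on Unrelated Machines:\\
A Ratio Below 2 for Fully-Feasible Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Makespan minimization on unrelated machines is among the oldest problems in
approximation algorithms. Its classic ratio of $2$ was recently shown to be the
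best possible constant, assuming the Almost-Exponential Time Hypothesis
(Almost-ETH). We study \emph{fully-feasible} instances, in which no processing
time exceeds the optimal makespan $\Topt$. For these, Arad, Mordechai and
Shachnai obtained makespan $\Topt+\Lopt$, where $\Lopt$ is the smallest average
machine load of an optimal schedule. In the worst case this is still $2\Topt$.

We first give a deterministic polynomial-time $1.995$-approximation algorithm for
all fully-feasible instances. This improves the bound for the class to
$\Topt+\min\{\Lopt,\,0.995\,\Topt\}$, and answers a question of Mordechai on the
case $\Lopt=\Topt$.

We then show that the known ratio cannot be improved in two other regimes,
assuming Almost-ETH. Suppose that $\Lopt\le\lambda\Topt$, and that each job has
processing time at most $\Topt$ on at least a $\varphi$ fraction of the machines,
for rational constants $0<\lambda\le\varphi\le1$. Then $1+\lambda/\varphi$ is the
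best constant ratio whenever $\varphi<1$, and also when $\varphi=1$ and
$\lambda\le\frac12$.
\end{abstract}

\section{Introduction}

\subsection{Scheduling on Unrelated Machines}

An instance $\cI$ of scheduling on unrelated machines consists of a set $\cJ$ of
$n$ jobs, a set $\cM$ of $m$ machines, and a positive integer $p_{ij}$ giving the
time that machine $i$ needs for job $j$. A schedule sends each job to one
machine. The \emph{load} of a machine is the total time of its jobs, and we wish
to minimize the largest load, called the \emph{makespan}. We write $\Topt$ for
the minimum makespan, $\Lopt$ for the smallest average load among schedules of
makespan $\Topt$, and $\pmax=\max_{i,j}p_{ij}$.

Following \cite{AMS14,M15}, job $j$ is \emph{feasible} on machine $i$ if
$p_{ij}\le\Topt$. The \emph{feasibility parameter} $\varphi(\cI)$ is the largest
$\varphi$ such that every job is feasible on at least $\varphi m$ machines. The
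instance is \emph{fully-feasible} if $\varphi(\cI)=1$, that is, if
$\pmax\le\Topt$.

In a fully-feasible instance, any lightly loaded machine can take over any single
job. If $\Lopt$ is well below $\Topt$, averaging provides many such machines.
If $\Lopt=\Topt$, averaging provides none, and Mordechai
\cite[Section~5.2]{M15} asked whether a better bound can be obtained in this
case. We show that it can.

\subsection{Related Work}

\paragraph{General Instances}
Lenstra, Shmoys and Tardos \cite{LST90} gave a $2$-approximation algorithm, and
proved that any ratio below $\frac32$ is NP-hard to achieve. Shmoys and Tardos
\cite{ST93} obtained makespan $\Topt+\pmax$ by a rounding that also handles
assignment costs. Shchepin and Vakhania \cite{SV05} reached the ratio
$2-\frac1m$. Verschae and Wiese \cite{VW14} showed that the configuration-LP has
integrality gap $2$. Recently, Azar, Panigrahi and Vardi
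\cite[Theorem~1]{APV26} ruled out a deterministic polynomial-time
$(2-\epsilon)$-approximation for every constant $\epsilon>0$. They assume
(deterministic) \emph{Almost-ETH}, which says that for no constant $\delta>0$ can
3-SAT on $N$ variables be solved in time $2^{O(N^{1-\delta})}$.

\paragraph{Special Cases}
For restricted assignment, where $p_{ij}\in\{p_j,\infty\}$, Svensson \cite{S12}
showed how to estimate the optimum within a factor of $\frac{33}{17}+\epsilon$.
Jansen and Rohwedder \cite{JR20} gave a quasi-polynomial
$(\frac{11}6+\epsilon)$-approximation. Polynomial-time ratios below $2$ were
obtained for its subclasses of graph balancing \cite{EKS08} and of job sizes
$\{1,\epsilon\}$ \cite{CKL15}. For unrelated machines, a ratio of $\frac53$ is
possible if one is told which machines run a job of length at least
$\frac23\Topt$ in an optimal schedule \cite{VW14}.

\paragraph{Instances with a Large Feasibility Parameter}
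The work closest to ours is that of Arad, Mordechai and Shachnai \cite{AMS14},
together with Mordechai's thesis \cite{M15}. They round an LP solution as in
\cite{ST93}, and then move one job from each overloaded machine to an underloaded
one. The resulting bound is $\Topt+\Lopt$ for fully-feasible instances, and
$\Topt+\Lopt/\varphi(\cI)$ when $\varphi(\cI)$ is large enough. The thesis also
observes that ratios below $\frac43$ remain NP-hard for fully-feasible instances.
To our knowledge, no constant ratio below $2$ was known for this class.
Table~\ref{tab} compares the results.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
Result & Source & Instances\\
\hline\hline
$(2-\frac1m)$-approximation & \cite{SV05} & all\\ \hline
Makespan $\Topt+\pmax$ & \cite{ST93} & all\\ \hline
No constant ratio $<2$ (Almost-ETH) & \cite{APV26} & all\\ \hline
Makespan $\Topt+\Lopt$ & \cite{AMS14,M15} & fully-feasible\\ \hline
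No ratio $<\frac43$ ($P\ne NP$) & \cite{M15} & fully-feasible\\ \hline
$(1+\lambda/\varphi)$-approximation & \cite{AMS14,M15}
 & $\cC(\varphi,\lambda)$, $\lambda\le\varphi$\\
\hline\hline
Makespan $\Topt+\min\{\Lopt,0.995\,\Topt\}$ & This work & fully-feasible\\ \hline
No constant ratio $<\frac32$ (Almost-ETH) & This work & fully-feasible\\ \hline
No constant ratio $<1+\lambda/\varphi$ (Almost-ETH) & This work
 & $\cC(\varphi,\lambda)$, $\lambda\le\varphi<1$\\
\hline
\end{tabular}
\caption{Polynomial-time bounds. The class $\cC(\varphi,\lambda)$ consists of the
instances with $\varphi(\cI)\ge\varphi$ and $\Lopt\le\lambda\Topt$.}
\label{tab}
\end{table}

\subsection{Main Results}

Our first contribution (Section~\ref{sec:alg}) is a deterministic polynomial-time
algorithm that yields, on every instance, a makespan of at most
\[
0.995\,\Topt+\max\{\Topt,\pmax\}.
\]
This is a $1.995$-approximation for fully-feasible instances, whatever their
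average load, number of machines or job sizes. Hence, under Almost-ETH, these
instances are strictly easier to approximate than general ones. The ratio stays
below $2$ as long as $\pmax<1.005\,\Topt$. The numerical gain is small: the new
bound is better than $\Topt+\Lopt$ only when $\Lopt>0.995\,\Topt$. These are,
however, the instances that kept the ratio for the class at $2$.

Our second contribution (Section~\ref{sec:lower}) delimits where the bounds of
\cite{AMS14,M15} can be improved. Under Almost-ETH, the ratio
$1+\min\{1,\lambda/\varphi\}$ is the best constant for $\cC(\varphi,\lambda)$,
except possibly when $\varphi=1$ and $\lambda>\frac12$. In that range we prove a
lower bound of $\frac32$. We also show that the configuration-LP has integrality
gap $2$ on fully-feasible instances, which explains our use of a different
relaxation.

\paragraph{Techniques}
We keep the idea of \cite{AMS14,M15} that an underloaded machine can absorb an
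arbitrary job. The new step is to \emph{create} underloaded machines. The
difficulty in rounding lies with a nearly full machine that holds a small
fraction $y$ of very long jobs. With probability proportional to $y$, such a
machine sends away $3\%$ of its other work. It sends this work to the machines on
which the LP would place it, conditioned on a very long job being present. A
deterministic transfer in the opposite direction offsets these moves on average.
The effect is to turn a negligible amount of free time on many machines into a
usable amount on a few.

Several tools are borrowed. The slot rounding is from \cite{ST93}. The constraint
on jobs longer than half the target, and the use of the first slot for such jobs,
follow \cite{EKS08} (see also \cite{VW14}). The conditional variables are in the
style of Sherali and Adams \cite{SA90}. Sampling and then scaling back at
congested machines is a form of contention resolution \cite{CVZ14}. We bound
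positive parts by quadratics as in \cite{S58}, and derandomize with a pessimistic
estimator \cite{R88}.

\section{Makespan Minimization for Fully-Feasible Instances}
\label{sec:alg}

\subsection{Preliminaries}

We work with a target makespan $T$. Until the proof of Theorem~\ref{thm:main},
all processing times are divided by $T$, so the target is $1$. We fix
\[
\alpha=0.995,\qquad \beta=0.945,\qquad \tau=0.615,\qquad
\theta=0.03,\qquad \mu=1-\theta=0.97 .
\]
A \emph{fractional assignment} is a matrix $x\ge0$ with $\sum_i x_{ij}=1$ for
each job $j$. For a matrix $x$, a machine $i$ and a threshold $t>0$, let
\[
\ell_i^t(x)=\sum_{j:\,p_{ij}\le t}p_{ij}x_{ij},
\qquad
b_i^t(x)=\sum_{j:\,p_{ij}>t}x_{ij}.
\]
Thus, jobs up to the threshold are measured by load, and longer jobs by number.
We write $u_+=\max\{u,0\}$, and use the elementary inequality
\begin{equation}\label{eq:quad}
u_+\le\frac{(u+c)^2}{4c}\qquad\text{for all real $u$ and all $c>0$.}
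\end{equation}

\begin{definition}
Given a fractional assignment $X$ and a threshold $t_i\in(0,1]$ for each machine,
the \emph{vacancy} of machine $i$ is
\[
v_i=\min\Bigl\{1,\ \frac{(\alpha-\ell_i^{t_i}(X))_+}{t_i}\Bigr\}.
\]
\end{definition}

The next theorem shows that it suffices to cover the long jobs by vacancies in
total, rather than machine by machine.

\begin{theorem}\label{thm:round}
Suppose that a fractional assignment $X$ and thresholds $t_i\in(0,1]$ satisfy
\begin{enumerate}
\item[(i)] $\ell_i^{t_i}(X)\le1+\alpha-t_i$ for every machine $i$, and
\item[(ii)] $\sum_i b_i^{t_i}(X)\le\sum_i v_i$.
\end{enumerate}
Then a schedule of makespan at most $\alpha+\max\{1,\pmax\}$ can be found in
polynomial time.
\end{theorem}

\begin{proof}
Set to zero each entry $X_{ij}$ with $p_{ij}>t_i$, and let $d_j$ be the amount
that job $j$ loses. By (ii), $\sum_jd_j\le V$, where $V=\sum_iv_i$. If $V>0$, add
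$d_jv_i/V$ to entry $(i,j)$, for all $i$ and $j$. This gives a fractional
assignment $Y$, in which the total amount added to machine $i$ is at most $v_i$.
Therefore
\[
b_i^{t_i}(Y)\le v_i\le1,
\qquad
\sum_j\min\{p_{ij},t_i\}\,Y_{ij}\le\ell_i^{t_i}(X)+t_iv_i .
\]

We round $Y$ as in \cite{ST93}. On each machine $i$, take the jobs in
non-increasing order of $p_{ij}$, and pour the amounts $Y_{ij}$ into consecutive
slots of capacity $1$, splitting an amount when a slot fills. This is a
fractional matching of jobs to slots that covers all the jobs. Its support thus
contains an integral matching that covers all the jobs. We compute one, and
schedule each job on the machine of its slot.

Fix a machine $i$ and $s\ge1$. Since $b_i^{t_i}(Y)\le1$, a job matched to slot
$s+1$ has length at most $t_i$. It is also no longer than any job poured into
slot $s$, and slot $s$ is full. Its length is therefore at most the contribution
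of slot $s$ to $\sum_j\min\{p_{ij},t_i\}Y_{ij}$. Summing over $s$, the jobs
outside the first slot have total length at most $\ell_i^{t_i}(X)+t_iv_i$.

If $v_i>0$, this total is at most $\alpha$, and the first slot adds at most
$\pmax$. If $v_i=0$, the first slot adds at most $t_i$, and the load is at most
$1+\alpha$ by (i).
\end{proof}

\subsection{The Linear Program}

Let $x_{ij}$ indicate that job $j$ runs on machine $i$, and abbreviate
$y_o=b_o^\beta(x)$. In a schedule of makespan at most $1$, the value $y_o$
indicates whether machine $o$ runs a job longer than $\beta$. We add a variable
$z^o_{ij}$ that stands for the product $y_ox_{ij}$. The program $LP(T)$ has the
following constraints, for all $i,o\in\cM$ and $j\in\cJ$.
\begin{align}
&\sum_{k\in\cM}x_{kj}=1,
&&\sum_{h\in\cJ}p_{ih}x_{ih}\le1,
&&b_i^{1/2}(x)\le1, \label{lp:x}\\
&\sum_{k\in\cM}z^o_{kj}=y_o,
&&\sum_{h\in\cJ}p_{ih}z^o_{ih}\le y_o,
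&&\ell_o^\beta(z^o)\le(1-\beta)y_o, \label{lp:z}\\
&0\le z^o_{ij}\le x_{ij}. \label{lp:link}
\end{align}
The program has polynomial size. A schedule of makespan at most $1$ satisfies it
with $z^o=y_ox$, so $LP(T)$ is feasible whenever $T\ge\Topt$. Every solution
satisfies
\begin{equation}\label{eq:slack}
\ell_i^\beta(x)\le1-\beta y_i\qquad\text{for all } i\in\cM.
\end{equation}

\subsection{Approximation Algorithm}

We prove the following.

\begin{theorem}\label{thm:main}
A schedule of makespan at most $0.995\,\Topt+\max\{\Topt,\pmax\}$ can be computed
for every instance in deterministic polynomial time.
\end{theorem}

\begin{corollary}\label{cor:main}
For fully-feasible instances, a schedule of makespan at most
$\Topt+\min\{\Lopt,\,0.995\,\Topt\}$ can be computed in deterministic polynomial
time.
\end{corollary}

Fix a solution $(x,z)$ of $LP(T)$. We perturb $x$ into a fractional assignment
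$X$ to which Theorem~\ref{thm:round} applies. The perturbation is described with
random bits, which the algorithm will later choose deterministically.

\begin{definition}
Machine $i$ is \emph{roomy} if $\ell_i^{1/2}(x)\le0.445$. A machine that is not
roomy is \emph{steady} if $y_i\ge0.02$, and \emph{tight} if $y_i<0.02$. A
\emph{sender} is a tight machine with $y_i>0$.
\end{definition}

\paragraph{Routes.}
For a sender $o$, a machine $i\ne o$ and a job $j$ with $p_{oj}\le\beta$, put
\[
f^o_{ij}=x_{oj}\,z^o_{ij}/y_o .
\]
In all other cases, put $f^o_{ij}=0$. The matrix $f^o$ tells machine $o$ where to
send its work. Let $F_o=\sum_{i,j}p_{oj}f^o_{ij}$ be the amount of this work,
measured on $o$. If $F_o>\beta$, we scale $f^o$ down so that $F_o=\beta$. From now
on, $f^o$ and $F_o$ denote the values after scaling.

\paragraph{Bits and thresholds.}
Each sender $o$ has an independent bit $B_o$ with $\Pr[B_o=1]=\mu y_o/\theta$.
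This is less than $1$, as $y_o<0.02$. For all other machines, $B_o=0$. Each
machine $i$ receives a threshold $t_i$, a rate $\kappa_i$ and a reserve $\rho_i$:
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Machine $i$ & $t_i$ & $\kappa_i$ & $\rho_i$\\
\hline\hline
roomy & $1/2$ & $1$ & $0.05$\\ \hline
tight with $B_i=0$ & $\beta$ & $1$ & $\alpha-\beta=0.05$\\ \hline
steady, or tight with $B_i=1$ & $\tau$ & $0.87$ & $\alpha-\tau=0.38$\\ \hline
\end{tabular}
\end{center}

\paragraph{Acceptance.}
For each machine $i$, define
\[
w_{oi}=\ell_i^{t_i}(f^o),\qquad
W_i=\theta\sum_oB_ow_{oi},\qquad
U_i=\mu\sum_oy_ow_{oi},\qquad
a_i=\kappa_i\min\Bigl\{1,\frac{U_i+\rho_i}{W_i}\Bigr\},
\]
where $a_i=\kappa_i$ if $W_i=0$. Counting only jobs of length at most $t_i$,
machine $i$ is offered load $W_i$ by the senders, and hands load $U_i$ back to
them. It accepts a fraction $a_i\in[0,1]$ of every offer. Note that $t_i$,
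$\kappa_i$, $\rho_i$, $w_{oi}$ and $U_i$ depend on no bit other than $B_i$.

\paragraph{The perturbed assignment.}
For all $o,i,j$, we move an amount $(\theta B_oa_i-\mu y_o)f^o_{ij}$ of job $j$
from $o$ to $i$. A negative amount moves in the opposite direction. Separating
the moves along the routes of $i$ from those along the routes of other machines,
the result $X$ is given by
\begin{equation}\label{eq:X}
x'_{ij}=x_{ij}-\sum_k(\theta B_ia_k-\mu y_i)f^i_{kj},
\qquad
X_{ij}=x'_{ij}+\sum_o(\theta B_oa_i-\mu y_o)f^o_{ij}.
\end{equation}
If $i$ is not a sender, then row $i$ of $x'$ equals row $i$ of $x$.

The steps are collected in Algorithm $\cA_{FF}$. The functions $G_i$ of the bits,
used in Step~3, are defined in \eqref{eq:G} below.

\begin{algorithm}[H]
\caption{$\cA_{FF}$}
\begin{enumerate}
\item Find by binary search an integer $T\le\Topt$ for which $LP(T)$ is feasible,
and a solution $(x,z)$.
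\item Classify the machines and compute the routes $f^o$.
\item Fix the bits one at a time, keeping the conditional expectation of
$\sum_iG_i$ non-negative.
\item Compute the thresholds $t_i$, and the assignment $X$ of \eqref{eq:X}.
\item Return the schedule that Theorem~\ref{thm:round} gives for $X$ and these
thresholds.
\end{enumerate}
\end{algorithm}

\subsection{Analysis}

We show that condition (i) of Theorem~\ref{thm:round} holds for every choice of
the bits, and that condition (ii) holds in expectation. We begin with the routes.

\begin{lemma}\label{lem:routes}
For all machines $o,i$ and all jobs $j$,
\[
\text{(a) }\sum_kf^o_{kj}\le x_{oj},\qquad
\text{(b) }\sum_ky_kf^k_{ij}\le x_{ij},\qquad
\text{(c) }\sum_hp_{ih}f^o_{ih}\le1 .
\]
Moreover, (d) every sender $o$ satisfies
$\ell_o^\beta(x)-(1-\beta)\le F_o\le\beta$.
\end{lemma}

\begin{proof}
Scaling down preserves (a)--(c), so we check them before scaling. Part (a)
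follows from $\sum_kz^o_{kj}=y_o$. For (b), we have
$\sum_ky_kf^k_{ij}\le\sum_kx_{kj}z^k_{ij}\le x_{ij}\sum_kx_{kj}=x_{ij}$, by
\eqref{lp:link}. Part (c) follows from $x_{oh}\le1$ and the second constraint in
\eqref{lp:z}.

For (d), let $p_{oj}\le\beta$. Before scaling,
$\sum_kf^o_{kj}=x_{oj}(1-z^o_{oj}/y_o)\ge x_{oj}-z^o_{oj}/y_o$. Multiplying by
$p_{oj}$, summing over these jobs, and using the last constraint in \eqref{lp:z}
gives the lower bound. If scaling takes place, then $F_o=\beta$, and the lower
bound holds because $\ell_o^\beta(x)\le1$.
\end{proof}

\begin{lemma}\label{lem:feasible}
For every choice of the bits, $x'\ge\mu x$, and $X$ is a fractional assignment
that satisfies condition (i) of Theorem~\ref{thm:round}. Every roomy machine has
$v_i=1$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:routes}(a) gives $x'_{ij}\ge(1-\theta)x_{ij}=\mu x_{ij}$. Part (b)
then gives $X_{ij}\ge x'_{ij}-\mu x_{ij}\ge0$. Each move preserves the total
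amount of its job, so $X$ is a fractional assignment.

By \eqref{eq:X} and the choice of $a_i$,
\begin{equation}\label{eq:in}
\ell_i^{t_i}(X)=\ell_i^{t_i}(x')+a_iW_i-U_i
\le\ell_i^{t_i}(x')+\min\{\rho_i,\ \kappa_iW_i-U_i\}.
\end{equation}
For a roomy machine this is at most $0.445+0.05=\alpha-\frac12$. Hence (i) holds
and $v_i=1$. For any other machine, \eqref{eq:slack} and $F_i\le\beta$ give
\[
\ell_i^{t_i}(x')\le\ell_i^\beta(x')\le\ell_i^\beta(x)+\mu y_iF_i\le1 ,
\]
and so $\ell_i^{t_i}(X)\le1+\rho_i=1+\alpha-t_i$.
\end{proof}

Next, we show that a sender can expect most of its offer to be accepted. Define
\[
\hat a_i=\kappa_i\Bigl(1-\frac{(W_i-U_i)^2}{4\rho_i(U_i+\rho_i)}\Bigr).
\]

\begin{lemma}\label{lem:accept}
For every machine $i$,
\begin{enumerate}
\item[(a)] $\E[W_i\mid B_i]=U_i$ and $\E[(W_i-U_i)^2\mid B_i]\le\theta U_i$;
\item[(b)] $a_i\ge\hat a_i$ for every choice of the bits;
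\item[(c)] $\E[\hat a_i\mid B_o=1]\ge0.85$ for every sender $o\ne i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Condition on $B_i$. This fixes the numbers $w_{oi}$. They lie in $[0,1]$ by
Lemma~\ref{lem:routes}(c), and $w_{ii}=0$. Thus $W_i$ is a sum of independent
terms $\theta B_ow_{oi}\in[0,\theta]$, with means $\mu y_ow_{oi}$. The variance
of each term is at most $\theta$ times its mean.

(b) Let $C=U_i+\rho_i$. Then $a_i/\kappa_i\ge1-(W_i-C)_+/C$. By \eqref{eq:quad}
with $c=\rho_i$, we have $(W_i-C)_+\le(W_i-U_i)^2/(4\rho_i)$.

(c) Condition on $B_i$, and also on $B_o=1$. The second condition raises the mean
of $W_i$ by an amount in $[0,\theta]$, and does not raise its variance. The
conditional expectation of $(W_i-U_i)^2$ is therefore at most
$\theta U_i+\theta^2\le\theta(U_i+\rho_i)$. Hence, that of $\hat a_i$ is at least
$\kappa_i(1-\theta/(4\rho_i))$. This equals either $1-0.03/0.2=0.85$ or
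$0.87\,(1-0.03/1.52)>0.852$. Averaging over $B_i$ completes the proof.
\end{proof}

We now bound the vacancy of each machine against its long jobs. Let $r=0.05$, and
define
\begin{align*}
N_i&=\sum_o(\theta B_o-\mu y_o)\,b_i^{t_i}(f^o),\\
S_i&=\ell_i^\beta(x)+\mu y_iF_i-\theta B_i\sum_k\hat a_k\sum_jp_{ij}f^i_{kj},\\
Q_i&=\frac{\bigl(0.87(W_i-U_i)+2r\bigr)^2}{4(r+0.13\,U_i)}-r .
\end{align*}
Here $N_i$ accounts for the long jobs that arrive at $i$, $S_i$ for the load that
$i$ keeps after its own moves, and $Q_i$ for the fluctuation of the arriving
load. Put
\begin{equation}\label{eq:G}
G_i=\begin{cases}
-N_i&\text{if }t_i=1/2,\\
-y_i-N_i&\text{if }t_i=\beta,\\
(\alpha-S_i-Q_i)/\tau-y_i-N_i&\text{if }t_i=\tau.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:pointwise}
For every choice of the bits and every machine $i$, we have
$v_i-b_i^{t_i}(X)\ge G_i$.
\end{lemma}

\begin{proof}
Since $a_i\le1$, \eqref{eq:X} gives $b_i^{t_i}(X)\le b_i^{t_i}(x')+N_i$. The
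routes of $i$ involve only jobs with $p_{ij}\le\beta$, so $b_i^\beta(x')=y_i$.

If $t_i=\frac12$, then $v_i=1$ and $b_i^{1/2}(x')=b_i^{1/2}(x)\le1$, which gives
the claim. If $t_i=\beta$, the claim follows from $v_i\ge0$.

Let $t_i=\tau$, and write $s=0.87\,W_i-U_i$. Machine $i$ is not roomy and
$x'\ge\mu x$, so
\[
\ell_i^\tau(x')\ge0.97\cdot0.445>0.43=\alpha-\tau+r .
\]
Together with \eqref{eq:in}, this yields
\[
\tau v_i\ \ge\ \min\{\tau,\ \alpha-\ell_i^\tau(x')-s\}
\ \ge\ \alpha-\ell_i^\tau(x')-\max\{s,-r\}.
\]
By \eqref{eq:quad} with $c=r+0.13\,U_i$, we have
$\max\{s,-r\}=(s+r)_+-r\le Q_i$. Also, a job with $\tau<p_{ij}\le\beta$
contributes at least $\tau x'_{ij}$ to $\ell_i^\beta(x')$. Thus
\[
\ell_i^\tau(x')+\tau\,b_i^\tau(x')\ \le\ \ell_i^\beta(x')+\tau y_i
\ \le\ S_i+\tau y_i ,
\]
where the last step uses $a_k\ge\hat a_k$. Combining these bounds,
\[
\tau\bigl(v_i-b_i^\tau(X)\bigr)
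\ \ge\ \alpha-\ell_i^\tau(x')-Q_i-\tau\,b_i^\tau(x')-\tau N_i
\ \ge\ \tau G_i . \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:expect}
For every machine $i$, we have $\E[G_i]\ge0$.
\end{lemma}

\begin{proof}
Only senders $o\ne i$ contribute to $N_i$, and they satisfy
$\E[\theta B_o]=\mu y_o$. Hence $\E[N_i\mid B_i]=0$. By
Lemma~\ref{lem:accept}(a),
\[
\E[Q_i\mid B_i]\le\frac{0.87^2\,\theta U_i+4r^2}{4(r+0.13\,U_i)}-r
=\frac{(0.022707-0.026)\,U_i}{4(r+0.13\,U_i)}\le0 .
\]
If $i$ is roomy, or tight with $y_i=0$, then $G_i=-N_i$ and we are done.

If $i$ is steady, then $S_i=\ell_i^\beta(x)\le1-\beta y_i$ and $y_i\ge0.02$.
Therefore
\[
\tau\,\E[G_i]\ge(\beta-\tau)y_i-(1-\alpha)\ge0.33\cdot0.02-0.005>0 .
\]

Finally, let $i$ be a sender, and put $\eta=0.85\,\theta-\mu y_i$. As $y_i<0.02$,
we have $0<\eta<\theta$. Using Lemma~\ref{lem:accept}(c), then
Lemma~\ref{lem:routes}(d), and then \eqref{eq:slack},
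\begin{align*}
\E[S_i\mid B_i=1]
&\le\ell_i^\beta(x)-\eta F_i\\
&\le(1-\eta)\,\ell_i^\beta(x)+\eta(1-\beta)\\
&\le1-\beta\,(y_i+\eta-\eta y_i)\\
&=1-\beta\,\bigl(0.85\,\theta+(\theta-\eta)y_i\bigr)\\
&\le1-0.85\,\theta\beta .
\end{align*}
It follows that $\E[\alpha-S_i-Q_i\mid B_i=1]\ge0.0240975-0.005=0.0190975$. The
terms $-y_i-N_i$ appear in $G_i$ for both values of $B_i$. Hence
\[
\E[G_i]\ \ge\ \frac{\mu y_i}{\theta}\cdot\frac{0.0190975}{\tau}-y_i
\ =\ \Bigl(\frac{0.018524575}{0.01845}-1\Bigr)y_i\ \ge\ 0 . \qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
In Step~1 we maintain integers $T^-<T^+$ such that $T^-<\Topt$ and $LP(T^+)$ is
feasible, starting from $0$ and $\sum_{i,j}p_{ij}$. A midpoint at which the
program is feasible replaces $T^+$. Any other midpoint is smaller than $\Topt$,
and replaces $T^-$. When $T^+=T^-+1$, the value $T=T^+$ is at most $\Topt$. (This
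does not require feasibility to be monotone in $T$.)

Consider Step~3. Once $B_k$ is fixed, each of $\hat a_k$, $N_k$ and $Q_k$ is a
polynomial of degree at most $2$ in the other bits. Thus, $G=\sum_iG_i$ is a sum
of polynomially many explicit terms, each of which depends on at most four bits
and takes rational values of polynomial size. We can therefore compute exactly,
in polynomial time, the expectation of $G$ given the values of any set of bits.
By Lemma~\ref{lem:expect} it is initially non-negative, and each bit has a value
that keeps it so. Step~3 ends with $G\ge0$.

By Lemma~\ref{lem:pointwise}, the resulting $X$ satisfies condition (ii) of
Theorem~\ref{thm:round}. By Lemma~\ref{lem:feasible}, it satisfies condition (i).
In the original units, Step~5 returns a schedule of makespan at most
\[
\alpha T+\max\{T,\pmax\}\le0.995\,\Topt+\max\{\Topt,\pmax\}.
\]
All steps take polynomial time.
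\end{proof}

To derive the corollary we use the following known result.

\begin{theorem}[{\cite[Theorem~1]{AMS14}}]\label{thm:ams}
Let $0<L\le T$ and $0<\varphi\le1$, and suppose that every job has $p_{ij}\le T$
on at least $\varphi m$ machines. Suppose also that some fractional assignment,
using only such pairs, has all loads at most $T$ and average load at most $L$.
Then, given $T$ and $L$, a schedule of makespan at most
$\min\{T+L/\varphi,\,2T\}$ can be found in polynomial time.
\end{theorem}

\begin{proof}[\bf Proof of Corollary~\ref{cor:main}]
Minimize $T+L$ subject to $T\ge\pmax$, $L\le T$, and the existence of a
fractional assignment with loads at most $T$ and average load at most $L$. This
is a linear program. For a fully-feasible instance the pair $(\Topt,\Lopt)$ is
feasible for it, so Theorem~\ref{thm:ams} with $\varphi=1$ gives makespan at most
$\Topt+\Lopt$. Theorem~\ref{thm:main} gives makespan at most $1.995\,\Topt$. We
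return the better of the two schedules.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

\subsection{Hardness in Terms of the Feasibility Parameter}

Recall that $\cC(\varphi,\lambda)$ is the class of instances with
$\varphi(\cI)\ge\varphi$ and $\Lopt\le\lambda\Topt$. On this class, the
hypotheses of Theorem~\ref{thm:ams} hold with $L=\lambda T$ for every
$T\ge\Topt$. Binary search on $T$ thus gives the ratio
$1+\min\{1,\lambda/\varphi\}$. We show that, under Almost-ETH, this is optimal if
$\varphi<1$ or $\lambda\le\frac12$.

\begin{theorem}\label{thm:hard}
Fix rationals $\varphi,\lambda\in(0,1]$ and $c>0$. Assuming Almost-ETH, there is
no deterministic polynomial-time $(1+c)$-approximation algorithm for
$\cC(\varphi,\lambda)$ in either of the following cases:
\begin{enumerate}
\item[(a)] $\varphi<1$ and $c<\min\{1,\lambda/\varphi\}$;
\item[(b)] $\varphi=1$ and $c<\min\{\frac12,\lambda\}$.
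\end{enumerate}
The assumption $P\ne NP$ suffices if, in addition, $c<\frac12$ in case (a), or
$c<\frac13$ in case (b).
\end{theorem}

\begin{proof}
We turn such an algorithm into one for general instances. Choose a rational $g$
with $c<g<\min\{1,\lambda/\varphi\}$, and an integer $q$ such that $qg$ is an
integer and $q(g-c)\ge2$.

Take a general instance with $m$ machines and a target $T$, scaled to $1$. Call
its jobs and machines \emph{old}. Let $M=O(m)$ be an integer such that
$\varphi M$ is an integer, $(\lambda-\varphi g)M\ge m+1$, and, in case (a),
$(1-\varphi)M\ge m$. Add new machines until there are $M$ in total, and mark
$\varphi M$ of the machines. In case (a) we mark only new machines, and in case
(b) all machines are marked. One new marked machine gets $q$ \emph{private} jobs,
and every other marked machine gets $qg$ private jobs. The processing times are
as follows.
\begin{itemize}
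\item A private job takes time $1/q$ on its own machine.
\item If $i$ and $j$ are old and $p_{ij}\le1$, then $j$ takes time $p_{ij}$ on
$i$ in case (a), and time $(1-g)p_{ij}$ in case (b).
\item Every other pair has the \emph{default} time. This is $1$ on a marked
machine and $2$ on an unmarked one.
\end{itemize}
All times can be made integral by a common scaling.

Suppose that the old instance has a schedule of makespan at most $1$. Adding each
private job to its own machine gives a schedule of makespan $1$, with total load
at most $m+1+\varphi gM\le\lambda M$. This schedule is optimal: either the
machine with $q$ private jobs runs them all, or one of them takes a default time.
Every job takes time at most $1$ on every marked machine. The new instance is
thus in $\cC(\varphi,\lambda)$, and the algorithm returns a schedule of makespan
at most $1+c$.

Now consider any schedule of the new instance with makespan at most $1+c<2$. Let
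$h$ be the number of jobs that take a default time in it. They run on $h$
distinct marked machines. Each of these machines keeps at most $qc$ of its
private jobs, so at least two of its private jobs take a default time elsewhere.
Hence $h\ge2h$, and $h=0$. All private jobs are therefore on their own machines,
and all old jobs are on old machines. This gives a schedule of the old instance
with makespan at most $R$, where $R=1+c$ in case (a), and $R=1+c/(1-g)$ in case
(b).

We run the algorithm within its polynomial time bound, and test whether it
returns a schedule of makespan at most $1+c$. The test succeeds whenever $T$ is
at least the old optimum. Binary search on $T$ thus gives an $R$-approximation
for general instances. For $g$ close enough to $c$ we have $R<2$, which
contradicts \cite[Theorem~1]{APV26} under Almost-ETH. Under the additional
restrictions on $c$ we can ensure $R<\frac32$, which implies $P=NP$ by
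\cite{LST90}.
\end{proof}

\subsection{The Configuration-LP}

The configuration-LP for target $T$ asks for a distribution, on each machine,
over job sets of total time at most $T$, such that each job is covered with total
probability $1$. It is at least as strong as the constraints \eqref{lp:x}. By
adapting a gadget of \cite{VW14}, we show that it cannot take the place of
$LP(T)$.

\begin{proposition}\label{prop:gap}
For every integer $q\ge4$, there is a fully-feasible instance on which the
configuration-LP has integrality gap at least $2-3/q$.
\end{proposition}

\begin{proof}
Take $q^2$ pairs of machines $(o_s,i_s)$. Pair $s$ has a set $A_s$ of $q^2$ jobs,
which take time $1/q^2$ on $o_s$ and $1/q$ on $i_s$. It also has a set $P_s$ of
$q^2-q$ jobs, which take time $1/q^2$ on $i_s$. There is one more job, $j^*$. All
other times are $1$. Since $j^*$ takes time $1$ everywhere, the instance is
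fully-feasible.

Let $o_s$ run $\{j^*\}$ with probability $1/q^2$, and $A_s$ otherwise. Let $i_s$
run $P_s$ together with a uniformly random job of $A_s$. This solves the
configuration-LP for $T=1$.

Suppose that some schedule has makespan less than $2-3/q$. Let $h\ge1$ be the
number of pairs in which some machine runs a job of time $1$. Then at most $2h$
jobs take time $1$. If $i_s$ runs such a job, more than $2q$ jobs of $P_s$ run
elsewhere, and take time $1$. If $o_s$ runs such a job, more than $3q$ jobs of
$A_s$ run elsewhere. Fewer than $2q$ of them fit on $i_s$, so more than $q$ take
time $1$. Thus more than $qh$ jobs take time $1$, a contradiction.
\end{proof}

\section{Conclusions and Future Work}

\subsection{Summary}

Fully-feasible instances admit a deterministic $1.995$-approximation, with no
assumption on the average load. Under Almost-ETH, no constant ratio below $2$ is
possible if each job is only required to be feasible on a fixed fraction
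$\varphi<1$ of the machines. Under the same assumption, the ratio of
\cite{AMS14,M15} is the best constant for $\cC(\varphi,\lambda)$ whenever
$\varphi<1$ or $\lambda\le\frac12$.

\subsection{Future Work}

\paragraph{The best ratio for fully-feasible instances}
We have not determined this ratio. Under Almost-ETH, it lies between $\frac32$
and $1.995$. By Theorem~\ref{thm:hard}, a $\frac32$-approximation would settle the
best constant for every class $\cC(\varphi,\lambda)$.

\paragraph{The power of the relaxation}
Our rounding moves each job only one step along a conditional solution, and its
analysis uses only second moments. What is the integrality gap of $LP(T)$ when
$\pmax\le T$? Can longer chains of transfers give a substantially smaller ratio?

\end{document}
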